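\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calO}{\mathcal{O}}

\title{Improved Guarantees for Kullback--Leibler Clustering\\ via Oversampling and Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of partitioning $n$ probability distributions into $k$ clusters so as to minimize the total Kullback--Leibler divergence to the cluster means. When all probabilities are bounded away from zero, $k$-means++ gives an $O(\log k)$ approximation. For general inputs, the best published guarantee is the $O(\log n)$ approximation of Chaudhuri and McGregor (2008). We show that the dependence on $n$ can be removed. Our algorithm runs in polynomial time, uses at most $k$ clusters, and has approximation factor $O(\log k\cdot\min\{\log k,\log\log n\}^6)$ on every input. It oversamples centers as bi-criteria $k$-means++ does, and then prunes them with a new exchange procedure.
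\end{abstract}

\section{Introduction}

Clustering with the Kullback--Leibler (KL) divergence is a standard way to group probability distributions. The input consists of $n$ distributions on $d$ symbols. We must split them into $k$ clusters, and each distribution pays its divergence to the mean of its cluster. The objective measures the mutual information lost by merging the members of each cluster. It appears in text classification, data compression and channel quantization (see \citet{dhillon2003} and \citet{cicalese2018}).

Much of the theory of $k$-means extends to this problem if all probabilities are bounded away from zero. The divergence is then comparable to a squared Euclidean distance, and the $k$-means++ algorithm of \citet{arthur2007} gives an $O(\log k)$ approximation \citep{ackermann2009,jegelka2009}. The hidden constant grows without bound as the smallest probability tends to zero. On sparse data, such as word counts, the divergence from one data point to another is typically infinite.

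\citet{chaudhuri2008} gave the first guarantee for general inputs. They showed that clustering by the Hellinger distance yields an $O(\log n)$ approximation. The logarithm reflects a real difference between the two objectives. Take $n-1$ equal distributions and one more with disjoint support. Their Hellinger cost is constant, while their KL cost is about $\ln n$. To our knowledge, no better factor has been published since. This leaves the question of whether KL clustering has a guarantee like that of $k$-means++: polylogarithmic in $k$, and independent of the number of points, the dimension and the smallest probability.

\medskip
\noindent\textbf{Our contributions.} We answer this question affirmatively.

\begin{theorem}\label{thm:main}
There is a randomized algorithm with running time $n^{O(1)}d$ that, given any $n$ distributions on $d$ symbols and any $k\ge2$, returns a partition into at most $k$ clusters. With probability at least $0.9$, its KL cost is at most
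$$O\big(\log k\cdot\min\{\log k,\ \log\log n\}^6\big)\cdot\opt,$$
where $\opt$ is the optimal KL cost with $k$ clusters.
\end{theorem}

The exponent in the running time is an absolute constant, which we have not optimized. The factor is always $O(\log^7k)$. It is $o(\log n)$ whenever $\log k=o(\log n/(\log\log n)^6)$. We do not know whether it can be reduced to $O(\log k)$ for all $k$.

Our algorithm resembles the scheme that \citet{mrs2020} call Bi-Criteria $k$-means++ with Pruning: sample $k+\Delta$ centers with probabilities proportional to current costs, and then reduce their number to $k$. For the sampling stage, we take two ideas from their analysis. We split the cost into covered and uncovered parts, as they do following \citet{arthur2007}. We bound the effect of a sample by symmetrizing over the sampled point and the served point. For the pruning stage, we use the fact that $k+\Delta$ centers must include $\Delta$ \emph{misses}, that is, centers without an optimal cluster of their own.

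Two ingredients are new. First, we smooth all centers with a single background vector, at a loss of $O(\log k)$. A center is then described by a location and an amount of smoothing, which we view as a ball. Second, we show how to prune such balls. A point that needs much smoothing cannot cheaply share a center with a heavy cluster, so deleting one ball may force many others to change. We prove that the misses give many nearly disjoint exchanges, each of which saves a ball. Either many of these exchanges involve only $O(\log n/\log k)$ balls, so that exhaustive search finds a good one, or some ball can be deleted cheaply on its own.

\medskip
\noindent\textbf{Other related work.} KL clustering is NP-hard \citep{ackermann2011} and APX-hard \citep{cicalese2018}. For fixed $k$ and probabilities bounded away from zero, approximation schemes were given by \citet{ackermann2010} and \citet{lucic2016}. \citet{cicalese2019} obtained an $O(\log^2\min\{k,d\})$ approximation for the entropy impurity. That objective adds the total entropy of the input to the KL cost, so their guarantee does not transfer to our problem.

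Oversampling for $k$-means++ was studied by \citet{aggarwal2009} and \citet{wei2016}, and recently by \citet{kaplan2026}. Our pruning rule combines the reverse greedy algorithm analyzed by \citet{chrobak2006} with multiple swaps, as in \citet{arya2004}. The smallest radius that we allow at each location is a variant of the radius of \citet{mettu2003}.

\section{Preliminaries}\label{sec:prelim}

Let $\X$ be a multiset of $n$ probability vectors in $\mathbb{R}^d$. Inequalities, maxima, squares and square roots of vectors are coordinatewise. We count operations on real numbers, including logarithms and square roots, at unit cost.

For $u,v\ge0$, let $\psi(u,v)=u\ln(u/v)-u+v$, where $\psi(0,v)=v$ and $\psi(u,0)=\infty$ for $u>0$. Let $\psi^+(u,v)$ equal $\psi(u,v)$ if $u>v$, and $0$ otherwise. Note that $\psi^+$ is non-increasing in $v$. For nonnegative vectors $x,g$, define
$$D(x\|g)=\sum_i\psi(x_i,g_i),\qquad D^+(x\|g)=\sum_i\psi^+(x_i,g_i),\qquad \delta(x,g)=\|\sqrt x-\sqrt g\|_2 .$$
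On probability vectors, $D$ is the KL divergence and $\delta$ is the Hellinger distance. The KL cost of a cluster $\Y$ with mean $\mu$ is $\opt_1(\Y)=\sum_{x\in\Y}D(x\|\mu)$. For every $g\ge 0$, expanding the definition gives
\begin{equation}\label{eq:mean}
\sum_{x\in\Y}D(x\|g)=\opt_1(\Y)+|\Y|\,D(\mu\|g)\ge\opt_1(\Y).
\end{equation}
Thus, we may bound costs using centers that are not normalized.

The first two parts of the next lemma are standard (see, e.g., \citet{birge1998}). We prove all three in Appendix~\ref{sec:details}.

\begin{lemma}\label{lem:scalar}
Let $u,v,g\ge0$ and $M\ge1$.
\begin{enumerate}
\item[(a)] $(\sqrt u-\sqrt v)^2\le\psi(u,v)$.
\item[(b)] If $u\le Mv$, then $\psi(u,v)\le(2+\ln M)(\sqrt u-\sqrt v)^2$.
\item[(c)] If $g\le Mv$, then $\psi(u,v)\le2\psi^+(u,g)+(4+2\ln M)(\sqrt u-\sqrt v)^2$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Anchors:} Write $L=\ln n$. We assume that $\X$ has more than $k$ distinct points, since otherwise the problem is trivial. In polynomial time, local search finds $k$ data points whose $k$-means cost is within a constant factor of the optimum \citep{kanungo2004}. We apply it to the vectors $\sqrt x$ and obtain a set $A\subseteq\X$ of $k$ distinct \emph{anchors}. Let $a(x)$ be the anchor nearest to $x$, and let $T=\sum_x\delta(x,a(x))^2>0$. By Lemma~\ref{lem:scalar}(a), $T=O(\opt)$.

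Let $\Y$ be the set of points whose nearest anchor is $a$, and let $\mu$ be its mean. Every $x\in\Y$ satisfies $x\le n\mu$. Since $\delta(\cdot,a)^2$ is convex, $\sum_{x\in\Y}\delta(x,\mu)^2\le4\sum_{x\in\Y}\delta(x,a)^2$. By Lemma~\ref{lem:scalar}(b), this \emph{Voronoi partition} has KL cost at most $4(2+L)T$. This is the $O(\log n)$ approximation of \citet{chaudhuri2008}. In particular,
\begin{equation}\label{eq:T}
T=O(\opt)\qquad\text{and}\qquad\opt=O(LT).
\end{equation}
From now on, we assume that $n$ exceeds a large absolute constant. Otherwise, the Voronoi partition suffices.

\medskip
\noindent\textbf{Background vector:} Define
$$\nu=\frac1{k^2}\bigg(\frac1T\sum_{x\in\X}\big(\sqrt x-\sqrt{a(x)}\big)^2+\sum_{\{a,a'\}\subseteq A,\ a\ne a'}\frac{(\sqrt a-\sqrt{a'})^2}{\delta(a,a')^2}\bigg).$$
The coordinates of $\nu$ sum to at most $1$. For all anchors $a,a'$ and all $\Y\subseteq\X$, we have
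\begin{align}
a'&\le2a+2k^2\delta(a,a')^2\,\nu,\label{eq:anchors}\\
\sum_{x\in\Y}x&\le4|\Y|\,a+k^2\Big(16\sum_{x\in\Y}\delta(x,a)^2+2T\Big)\nu.\label{eq:dom}
\end{align}
The first bound follows from $u\le2v+2(\sqrt u-\sqrt v)^2$. For the second, sum $x\le2a(x)+2(\sqrt x-\sqrt{a(x)})^2$ over $\Y$, and apply (\ref{eq:anchors}) with $\delta(a,a(x))\le2\delta(x,a)$.

\section{General framework}\label{sec:framework}

In this section, we replace the KL cost with a cost function on balls and describe the algorithm. We use the parameter $B=k^3$ and a parameter $c\ge32$ that is fixed in Section~\ref{sec:alg}. Powers of two may have negative exponents.

\subsection{Balls and their costs}

For an anchor $a$, let $\rho_a$ be the least power of two $\rho$ such that $\rho^2\cdot|\{x\in\X:\delta(x,a)\le\rho\}|\ge T/k$. Then $T/(kn)\le\rho_a^2\le4T/k$. A \emph{ball} is a pair $s=(a_s,\rho_s)$, where $a_s\in A$ and $\rho_s\ge\rho_{a_s}$ is a power of two. Distances to a ball always mean distances to its anchor. The algorithm uses only the family $\calF$ of balls with radius at most $n\sqrt T$. This family has $O(L)$ balls per anchor.

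The ball $s$ stands for the smoothed center $a_s+\rho_s^2\nu$. Its \emph{envelope} is the vector
$$g_s=4\max\{a\in A:\delta(a,s)\le B\rho_s\}+k^3(B\rho_s)^2\nu .$$
We define a geometric term and an overflow term,
$$\kappa(x,s)=\max\big\{\rho_s,\ 32(\delta(x,s)-\rho_s),\ c(\delta(x,s)-2\rho_s)\big\},\qquad\gamma(x,s)=\sqrt{\frac{D^+(x\|g_s)}{c\ln k}} .$$
Let $r(x,s)=\max\{\kappa(x,s),\gamma(x,s)\}$. For a set of balls $S$, let $r(x,S)=\min_{s\in S}r(x,s)$ and
$$\cost(S)=\sum_{x\in\X}r(x,S)^2 .$$

The function $\kappa(\cdot,s)$ is $c$-Lipschitz. It satisfies
\begin{equation}\label{eq:kappa}
\max\{\rho_s,\delta(x,s)/2\}\le\kappa(x,s)\le\max\{\rho_s,c\,\delta(x,s)\},
\end{equation}
and $\kappa(x,s)\ge c\,\delta(x,s)/2$ whenever $\delta(x,s)\ge4\rho_s$. We say that a ball $f$ \emph{contains} $s$ if $\delta(a_f,a_s)+\rho_s\le\rho_f$. In this case $g_f\ge g_s$, and the triangle inequality gives
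\begin{equation}\label{eq:contain}
\gamma(x,f)\le\gamma(x,s)\qquad\text{and}\qquad\kappa(x,f)\le\max\{\rho_f,\kappa(x,s)\}.
\end{equation}
So replacing a ball with one that contains it costs distant points nothing, even when the anchor moves.

\begin{lemma}\label{lem:convert}
Assign each $x$ to a ball of $S$ that minimizes $r(x,\cdot)$. The resulting partition has KL cost $O(c\log k)\cdot\cost(S)$.
\end{lemma}
\begin{proof}
Let $v=a_s+\rho_s^2\nu$. By (\ref{eq:anchors}), $g_s\le9k^9v$. Also, $\delta(x,v)\le\delta(x,s)+\rho_s\le3\kappa(x,s)$. Lemma~\ref{lem:scalar}(c) gives $D(x\|v)\le2c\ln k\cdot\gamma(x,s)^2+O(\log k)\,\kappa(x,s)^2$. Now apply (\ref{eq:mean}).
\end{proof}

We also need a crude bound in terms of distance alone. Let $\Gamma=L/(c\ln k)$.

\begin{lemma}\label{lem:crude}
If $c^2\le\Gamma$ and $\delta(x,s)\le n\sqrt T$, then $r(x,s)^2=O(\Gamma)\cdot(\delta(x,s)+\rho_s)^2$.
\end{lemma}
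\begin{proof}
For $\kappa$, this follows from (\ref{eq:kappa}). By (\ref{eq:dom}) with $\Y=\{x\}$, we have $x\le4a_s+18k^2n^2T\nu$. Since $g_s\ge4a_s+k^8(T/n)\nu$, we get $x\le n^3g_s$. We apply Lemma~\ref{lem:scalar}(b) on the coordinates where $x$ exceeds $g_s$. As $g_s\ge a_s$, this yields $D^+(x\|g_s)\le(2+3L)\,\delta(x,s)^2$.
\end{proof}

\subsection{Targets and budgets}

Fix an optimal partition into $k$ nonempty clusters. For a cluster $P$ with mean $\mu_P$, let $a_P$ be the anchor nearest to $\mu_P$, and put
$$\sigma_P^2=\frac{16\sum_{x\in P}\delta(x,a_P)^2+2T}{k|P|}.$$
For the analysis, we attach a new point $o_P$ to $a_P$ by an edge of length $\sigma_P$. We extend $\delta$ to these points by shortest paths, and we extend $\kappa$ by its formula. We call $o_P$ a \emph{target} and denote the set of $k$ targets by $\calO$. A ball $s$ \emph{dominates} a target $o$ if $\delta(o,s)\le B\rho_s$. For $x\in P$, we write $o(x)=o_P$ and define the \emph{budget}
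$$b_x=\delta(x,o_P)+\sqrt{D(x\|\mu_P)}+\rho_{a(x)} .$$
Note that $\delta(x,a(x))+\rho_{a(x)}\le b_x$, and that $|\kappa(x,s)-\kappa(o(x),s)|\le cb_x$ for every ball $s$.

\begin{lemma}\label{lem:budget}
The following statements hold.
\begin{enumerate}
\item[(a)] $\sum_xb_x^2=O(\opt)$.
\item[(b)] If $s$ dominates $o(x)$, then $\gamma(x,s)\le b_x$.
\item[(c)] For each $z\in P$, some ball $f\in\calF$ with anchor $a(z)$ satisfies $r(x,f)\le3cb_x$ for all $x\in P$ with $b_x\ge b_z$.
\item[(d)] If $k>\sqrt L$, then every ball $s$ has a target $o$ with $\kappa(o,s)\le cB\rho_s/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $x\in P$, we have $\delta(x,a_P)\le2\delta(x,\mu_P)+\delta(x,a(x))$. Hence, $\sum_P\sum_{x\in P}\delta(x,a_P)^2=O(\opt)$, and so $\sum_P|P|\sigma_P^2=O(\opt)$. Fewer than $4T/(k\rho_a^2)$ points lie within distance $\rho_a/2$ of an anchor $a$. Every other point with $a(x)=a$ has $\rho_a\le2\delta(x,a(x))$. Thus, $\sum_x\rho_{a(x)}^2\le8T$.

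(b) Let $x\in P$. Both $\delta(a_P,s)$ and $\sigma_P$ are at most $B\rho_s$. By (\ref{eq:dom}), $\mu_P\le4a_P+k^3\sigma_P^2\nu\le g_s$. Therefore, $\gamma(x,s)^2\le D^+(x\|\mu_P)\le b_x^2$.

(c) Let the radius of $f$ be the power of two in $[2b_z,4b_z)$. By (a) and (\ref{eq:T}), $f\in\calF$. Since $\delta(o_P,f)\le2b_z$, the ball dominates $o_P$ and $\kappa(o_P,f)=\rho_f$. So $r(x,f)\le4b_z+cb_x\le3cb_x$.

(d) Let $a=a_s$. At least $T/(k\rho_a^2)$ points lie within distance $\rho_a$ of $a$. By (a) and (\ref{eq:T}), one of them has $b_x^2=O(kL)\rho_a^2=O(k^3)\rho_a^2$. Since $k$ is large, $\delta(o(x),s)\le\rho_a+b_x\le B\rho_s/4$. Now use (\ref{eq:kappa}).
\end{proof}

If $s$ does not dominate $o$, then $\kappa(o,s)>cB\rho_s/2$. Together with part (d), this shows that for $k>\sqrt L$,
\begin{equation}\label{eq:half}
s\text{ does not dominate }o\quad\Longrightarrow\quad\min_{o'\in\calO}\kappa(o',s)<\kappa(o,s)/2 .
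\end{equation}

\subsection{Algorithm}\label{sec:alg}

We first settle two easy cases. If $k\le\sqrt L$, we set $c=32$ and try all sets of at most $k$ balls in $\calF$. There are $O(kL)^k=n^{o(1)}$ such sets. Apply Lemma~\ref{lem:budget}(c) to a point of least budget in each cluster. It shows that one of these sets has cost $O(\opt)$, so Lemma~\ref{lem:convert} gives an $O(\log k)$ approximation.

If $k>\sqrt L$, we let $c$ be the least power of two that is at least $2^{16}\ln L\cdot\ln\ln L$. If $L\le c^3\ln k$, we return the Voronoi partition, which is an $O(c^3\log k)$ approximation. In the rest of the paper, we therefore assume that
$$k>\sqrt L\qquad\text{and}\qquad c^2\le\Gamma .$$

A \emph{move} removes some balls from the current set and adds strictly fewer balls. Its \emph{size} is the number of removed balls. Let $t=\lceil L/\ln k\rceil$, so that $t\ge c\Gamma$.

\begin{algorithm}
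\caption{KL clustering by oversampling and pruning}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $S_0=\{(a,\rho_a):a\in A\}$.
\FOR{$j=1$ {\bfseries to} $\lceil4k\ln(10L)\rceil$}
\STATE Draw $z\in\X$ with probability $r(z,S_{j-1})^2/\cost(S_{j-1})$.
\STATE Let $S_j$ be $S_{j-1}$ together with all balls in $\calF$ with anchor $a(z)$.
\ENDFOR
\FOR{each of the sets $S_0,S_1,\dots$}
\STATE While the set has more than $k$ balls, apply the move within $\calF$ of size at most $t+5$ that leaves the smallest cost.
\ENDFOR
\STATE \textbf{Return} the partition induced by the cheapest pruned set.
\end{algorithmic}
\end{algorithm}

Since $|\calF|=O(kL)=O(k^3)$, each pruning step examines $k^{O(t)}=n^{O(1)}$ moves. So Algorithm~\ref{alg:main} runs in time $n^{O(1)}d$.

\section{Bound on the cost after oversampling}\label{sec:over}

In this section, we bound the number of samples in terms of a parameter $q_0$. If many samples are needed, then many targets are redundant for the Hellinger cost. This will make the last pruning steps cheap.

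\begin{lemma}\label{lem:over}
There is an integer $0\le q_0<k$ with the following properties.

I. Some set $Z_0$ of $k-q_0$ targets satisfies $\sum_x\delta(x,Z_0)^2=O(c^2\opt)$.

II. For $J=\lceil4q_0\ln(10L)\rceil$, we have $|S_J|\le k+q_0L^2$. With probability at least $0.9$, we have $\cost(S_J)=O(c^2\opt)$.
\end{lemma}

\begin{proof}[Proof of Part I]
For each target $o$, fix a ball $s(o)\in S_0$ that minimizes $\kappa(o,\cdot)$, and denote the minimum by $\kappa_0(o)$. The ball of $S_0$ at $a(x)$ has $\kappa(x,\cdot)\le cb_x$, so $\kappa_0(o(x))\le2cb_x$. Let $Z_0$ be the set of targets $o$ that are dominated by $s(o)$, and let $q_0=k-|Z_0|$.

If $o\notin Z_0$, then (\ref{eq:half}) gives a target $o'$ with $\kappa_0(o')\le\kappa(o',s(o))<\kappa_0(o)/2$. By (\ref{eq:kappa}), $\delta(o,o')\le3\kappa_0(o)$. Repeating this step, we reach $Z_0$ within total distance $6\kappa_0(o)$. Hence, $\delta(x,Z_0)\le13cb_x$.
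\end{proof}

\begin{proof}[Proof of Part II]
Each sample adds $O(L)$ balls, which gives the bound on $|S_J|$. Call $x$ \emph{covered} by $S_j$ if $r(x,S_j)\le3cb_x$. The covered points cost at most $H=9c^2\sum_xb_x^2=O(c^2\opt)$. Let $\phi_x=r(x,S_j)^2$ if $x$ is uncovered, and $\phi_x=0$ otherwise. Write $U_j(P)=\sum_{x\in P}\phi_x$ and $U_j=\sum_PU_j(P)$. The sequence $U_j$ is non-increasing.

If $o(x)\in Z_0$, then $x$ is already covered by $S_0$, by Lemma~\ref{lem:budget}(b). So at most $q_0$ clusters have uncovered points, and we may assume that $q_0\ge1$.

By Lemma~\ref{lem:budget}(c), a sample $z\in P$ covers every $x\in P$ with $b_x\ge b_z$. Exchanging the roles of $x$ and $z$, we get
$$\sum_{x,z\in P}\phi_x\phi_z\mathbf 1\{b_z\le b_x\}=\frac12\sum_{x,z\in P}\phi_x\phi_z\big(\mathbf 1\{b_z\le b_x\}+\mathbf 1\{b_x\le b_z\}\big)\ge\frac{U_j(P)^2}2 .$$
Therefore, by the Cauchy--Schwarz inequality,
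$$\E[U_j-U_{j+1}\mid S_j]\ge\frac{\sum_PU_j(P)^2}{2\,\cost(S_j)}\ge\frac{U_j^2}{2q_0(U_j+H)} .$$
When $U_j>H$, the right hand side is at least $U_j/(4q_0)$. Thus, $\E[U_j\mathbf 1\{U_j>H\}]\le e^{-j/(4q_0)}U_0$. By Lemma~\ref{lem:crude}, $U_0=O(\Gamma)\sum_xb_x^2\le LH$. Markov's inequality gives $\Pr(U_J>H)\le0.1$. In all other outcomes, $\cost(S_J)\le2H$.
\end{proof}

\section{Analysis of pruning}\label{sec:prune}

In this section, we bound the loss in one pruning step and derive Theorem~\ref{thm:main}. Define the potential $\Psi(S)=\cost(S)+c^4\opt$.

\begin{lemma}\label{lem:step}
Suppose that $q_0\ge1$. Let $S\subseteq\calF$ have $k+\Delta$ balls, where $\Delta\ge1$, and let $\cost(S)\le nT$. Then one pruning step multiplies $\Psi$ by at most
$$1+O\Big(\min\Big\{\frac\Gamma{q_0},\ \frac{\log c}{c\Delta}\Big\}\Big).$$
\end{lemma}

\subsection{Proof overview of Lemma~\ref{lem:step}}

We exhibit two kinds of moves. The first kind deletes one ball and sends its points to nearby balls, ignoring envelopes. These points may lose a factor of $\Gamma$. We can afford this when there are many balls to choose from.

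The second kind protects every point. Let $\eta=2^{16}/c\le1$. We call a move \emph{safe} if, for every removed ball $s$ and every target $o$, the new set has a ball $f$ such that
$$\kappa(o,f)\le(1+\eta)\,\kappa(o,s),\qquad\text{and $f$ contains $s$ or dominates $o$.}$$
We call $f$ a \emph{witness} for $(s,o)$. The next lemma, proved in Section~\ref{sec:race}, says that one of the two kinds is always plentiful. Its moves may add balls outside $\calF$.

\begin{lemma}\label{lem:exchange}
Let $S$ be a set of $k+\Delta$ balls, where $\Delta\ge1$. There is an integer $q\ge0$ with the following properties.

I. Some set $Z$ of at most $|S|-q$ anchors satisfies $\sum_x\delta(x,Z)^2=O(\cost(S)+c^2\opt)$.

II. There are $M=\Omega(\Delta/\log c)$ safe moves, each of size at most $5+8q/M$, such that every ball of $S$ is removed by at most two of them.
\end{lemma}

\subsection{Proofs of Lemma~\ref{lem:step} and Theorem~\ref{thm:main}}

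\begin{proof}[Proof of Lemma~\ref{lem:step}]
Assign each point $x$ to a best ball $s(x)\in S$, and write $r_x=r(x,S)$. We begin with single deletions.

\begin{claim}\label{cl:delete}
Let $Z$ be a set of at most $|S|-p$ anchors or targets, where $p\ge1$. Suppose that $\sum_x\delta(x,Z)^2=O(\Psi(S))$. Then deleting some ball increases the cost by $O(\Gamma\Psi(S)/p)$.
\end{claim}
\begin{proof}
For each $z\in Z$, mark a ball $f\in S$ that minimizes $\delta(z,f)+\rho_f$. At least $p$ balls are unmarked. For $x\in\X$, let $f$ be the ball marked by the point of $Z$ nearest to $x$. Then
$$\delta(x,f)+\rho_f\le2\delta(x,Z)+\delta(x,s(x))+\rho_{s(x)}\le2\delta(x,Z)+3r_x .$$
This is $O(\sqrt{nT})$, so Lemma~\ref{lem:crude} applies. Thus, sending every point to its marked ball costs $O(\Gamma\Psi(S))$ in total. Deleting an unmarked ball affects only the points assigned to it. The claim follows by averaging over the unmarked balls.
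\end{proof}

The claim with $Z=Z_0$ and $p=q_0$ gives the first bound. For the second, take $q$ and $M$ from Lemma~\ref{lem:exchange}. It suffices to find an allowed move that increases the cost by $O(\Psi(S)/(cM))$.

If $8q/M>t$, then $q>c\Gamma M/8$, and the claim with $p=q$ gives such a move.

Otherwise, all $M$ safe moves have size at most $t+5$. Suppose that one of them removes $s(x)$, and let $f$ be a witness for $(s(x),o(x))$. By (\ref{eq:contain}) and Lemma~\ref{lem:budget}(b), $\gamma(x,f)\le\max\{r_x,b_x\}$. Also, $\kappa(x,f)\le(1+\eta)(r_x+cb_x)+cb_x$. Hence,
$$r(x,f)\le(1+\eta)r_x+3cb_x,\qquad\text{and so}\qquad r(x,f)^2-r_x^2\le O\big(r_x^2/c+c^3b_x^2\big).$$
In particular, $\rho_f=O(\sqrt{nT})$, so $f\in\calF$. We may therefore omit all added balls that lie outside $\calF$. Each $s(x)$ is removed by at most two moves, so the $M$ increases sum to at most $O(\cost(S)/c+c^3\opt)=O(\Psi(S)/c)$. One of the moves is as required.
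\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:over}, $\Psi(S_J)=O(c^4\opt)$ with probability at least $0.9$. Assume that this happens. If $q_0=0$, then $S_J$ has $k$ balls and is not pruned. Otherwise, the pruning of $S_J$ visits each value $\Delta\le q_0L^2$ at most once. Splitting the sum at $\Delta=q_0/\Gamma$, we get
$$\sum_{1\le\Delta\le q_0L^2}\min\Big\{\frac\Gamma{q_0},\frac{\log c}{c\Delta}\Big\}\le1+\frac{\log c}c\big(1+\ln(\Gamma L^2)\big)=O(1),$$
since $\Gamma\le L$ and $c=\Theta(\log L\log\log L)$. By induction and Lemma~\ref{lem:step}, $\Psi$ stays $O(c^4\opt)$ throughout. The condition $\cost(S)\le nT$ holds at every step, because $c^4\opt=O(c^4LT)$.

By Lemma~\ref{lem:convert}, the returned partition has KL cost $O(c^5\log k)\cdot\opt$. Finally, $c^5=O((\log\log n)^6)$, and $\ln\ln n\le2\ln k$ because $k>\sqrt L$. Together with the two easy cases of Section~\ref{sec:alg}, this proves the theorem.
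\end{proof}

\section{A race between balls}\label{sec:race}

In this section, we prove Lemma~\ref{lem:exchange}. The balls of $S$ compete for the targets in a deterministic continuous-time race. At most $k$ balls win a target, and the others are misses. We collect misses in groups of five, and turn many of these groups into safe moves.

\subsection{The race}

Time $\tau$ runs from $0$ to $\infty$. A ball $s$ enters a \emph{pool} at time $\rho_s$. At each time, after the new balls have entered, we apply three rules in order.
\begin{enumerate}
\item While some unmatched target $o$ and some ball $s$ in the pool satisfy $\kappa(o,s)\le\tau$, match them and take $s$ out of the pool.
\item If $\tau$ is a power of two, repeat the following as long as possible. Find five balls in the pool that have radii at most $\tau/2$ and lie within distance $\tau/2$ of the anchor $a$ of one of them. Take them out as a \emph{group} $G$ with \emph{scale} $\tau$ and anchor $a_G=a$.
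\item For each group $G$ of scale $\tau/32$, take out all balls that have radius at most $\tau/4$ and lie within distance $\tau/4$ of $a_G$.
\end{enumerate}
If $\Delta\le4$, we use only Rule 1. The \emph{exit time} of a ball is the time at which it leaves the pool, or $\infty$ if it never does. If $o$ is matched to $s$, we call $s$ the \emph{partner} of $o$. The match occurs at time $\lambda(o)=\kappa(o,s)$.

We use two properties of the race.
\begin{enumerate}
\item[(R1)] If $\kappa(o,s)$ is less than the exit time of $s$, then $o$ is matched and $\lambda(o)\le\kappa(o,s)$.
\item[(R2)] Let $G$ be a group of scale $R$, and let $\delta(o,a_G)\le2R$. If the exit time of $s$ exceeds $32R$, then $\kappa(o,s)\ge3R$.
\end{enumerate}
Property (R1) holds because $s$ is in the pool at time $\kappa(o,s)\ge\rho_s$ and stays there. For (R2), Rule 3 implies that $\rho_s>8R$ or $\delta(a_G,s)>8R$, and we apply (\ref{eq:kappa}).

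A matched target is \emph{loose} if its partner does not dominate it. We let $q$ be the number of loose targets. Let $s$ be the partner of a loose target $o$. To \emph{raise} $s$ is to replace it with $\hat s=(a_s,\hat\rho_s)$, where $\hat\rho_s$ is the least power of two that is at least $\delta(o,s)/B$. The ball $\hat s$ contains $s$ and dominates $o$. Since $\delta(o,s)>B\rho_s\ge4\rho_s$, we have
\begin{equation}\label{eq:raise}
\delta(o,s)\le\frac{2\lambda(o)}c,\qquad\hat\rho_s\le\frac{\lambda(o)}{32B},\qquad\kappa(o,\hat s)\le\lambda(o).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}, Part I]
Let $Z$ consist of the anchors of the balls that are not partners of loose targets. Write $e(s)=\min_{o\in\calO}\kappa(o,s)$. Suppose that $s$ is the partner of a loose target. By (\ref{eq:half}), $e(s)$ is less than half of the exit time of $s$. By (R1), a target $o'$ that attains $e(s)$ has a partner $s'$, and $\lambda(o')\le e(s)$. By (\ref{eq:kappa}), $\delta(a_s,a_{s'})\le4e(s)$. If $o'$ is also loose, then $e(s')<e(s)/2$, and we repeat the step. We reach $Z$ within total distance $8e(s)$.

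Now let $s$ be a best ball for $x$. Since $e(s)\le r(x,S)+cb_x$, we obtain $\delta(x,Z)\le10\,r(x,S)+8cb_x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}, Part II, for $\Delta\le4$]
We take one move of size $q+1$. It deletes one unmatched ball and raises the partners of all loose targets. Consider a removed ball $s$ and a target $o$. If $s$ is raised and $\kappa(o,s)\ge\hat\rho_s$, then $\hat s$ is a witness by (\ref{eq:contain}). In all other cases, (R1) gives $\lambda(o)\le\kappa(o,s)$. Then the partner of $o$, raised if $o$ is loose, is a witness.
\end{proof}

\subsection{Construction of the moves}

From now on, $\Delta\ge5$. Rule 3 takes out at most four balls per group, since otherwise Rule 2 would still apply. For the same reason, at most four balls stay in the pool forever. Hence, there are at least $(\Delta-4)/9$ groups.

\medskip
\noindent\textbf{Selected groups.} Call a member of a group of scale $R$ \emph{small} if its radius is at most $R/16$. Otherwise, its radius is at least $R/8$, and we call it \emph{big}. Two groups of scale $R$ are \emph{adjacent} if they have small members within distance $R/4$ of each other. All small members of such groups were in the pool after time $R/2$. By Rule 2 at that time, each of them has at most three others within distance $R/4$. So a group is adjacent to at most $15$ groups.

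We keep at least $1/16$ of the groups so that no two are adjacent. Among these, we keep the groups with the most frequent residue of $\log_2(\text{scale})$ modulo $\log_2c$. We obtain a family $\calG$ of $m=\Omega(\Delta/\log c)$ groups. Any two of their scales are equal or differ by a factor of at least $c$. Below, all groups are from $\calG$.

\medskip
\noindent\textbf{Cells and owners.} Fix a scale $R$ of $\calG$. Join two anchors if their distance is at most $4R/B$, and call the connected components \emph{cells}. A cell has diameter at most $4R/k^2\le R/c$, because $k^2>L\ge c^3$. In each cell $Q$, fix an anchor $z_Q$.

Consider the big members $u$ of groups of scale $R$ that satisfy $\delta(z_Q,u)\le\frac32\rho_u$. If there are any, choose one that minimizes $\kappa(z_Q,u)$, and call it the \emph{guard} of $Q$. A group of scale $R$ \emph{owns} $Q$ if the guard of $Q$ is one of its members, or if it has a small member within distance $R/8$ of $z_Q$. Since no two groups are adjacent, each cell has at most two owners. If $G$ owns $Q$, then $\delta(z_Q,a_G)\le5R/4$.

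\medskip
\noindent\textbf{Items.} An \emph{item} is a loose target or a group. A loose target is \emph{located} at the anchor of its partner, and a group $G$ is located at $a_G$. We process the scales of $\calG$ in increasing order. An item is \emph{available} at scale $R$ if it was not used at an earlier scale, and it is either a loose target with $\lambda(o)\le32R$ or a group of scale less than $R$. Each group of scale $R$ \emph{uses} all available items located in the cells that it owns. Thus, every item is used by at most two groups.

\medskip
\noindent\textbf{The exchange of a group.} The exchange of a group $G$ of scale $R$ does the following to $S$.
\begin{itemize}
\item It removes the five members of $G$ and adds the ball $(a_G,R)$, which contains them.
\item It raises the partner of every loose target that $G$ uses.
\item For every group $G'$ that $G$ uses, it adds the ball $(a_{G'},2R')$, where $R'$ is the scale of $G'$.
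\end{itemize}
Every ball is removed by at most two exchanges. At most $m/2$ groups use four or more groups, and fewer than $m/4$ groups use more than $8q/m$ loose targets. We keep the exchanges of the remaining $M\ge m/4$ groups. Each of them adds fewer balls than it removes, so it is a move. Its size is at most $5+8q/m\le5+8q/M$. It remains to prove that these moves are safe.

\subsection{The moves are safe}

For each loose target $o$, fix a maximal sequence of items $I_0=o,I_1,I_2,\dots$ in which $I_{j+1}$ is a group that uses $I_j$. At every scale $R$ with $\lambda(o)\le32R$, exactly one of these items is available. We call it the \emph{representative} of $o$ at scale $R$.

\begin{claim}\label{cl:near}
Let the representative $I$ of $o$ at scale $R$ be located in the cell $Q$. Then $\delta(o,z_Q)\le65R/c$. If $I$ is a group of scale $R'$, then $\delta(o,a_I)\le2R'$.
\end{claim}
\begin{proof}
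We use induction on $R$. If $I=o$, then $o$ is within distance $64R/c$ of its location, by (\ref{eq:raise}). Otherwise, $I$ owns the cell of the representative of $o$ at scale $R'$. By induction, $\delta(o,a_I)\le65R'/c+5R'/4\le2R'\le2R/c$. In both cases, the diameter of $Q$ adds at most $R/c$.
\end{proof}

The next claim shows that the effects of raising a ball stay inside its cell.

\begin{claim}\label{cl:closed}
Let $s$ be the partner of a loose target $o_s$ that is available at scale $R$. Let $o$ be a loose target with $\kappa(o,s)<\hat\rho_s$. Then the representative $I$ of $o$ at scale $R$ is located in the same cell as $o_s$. If $I$ is a group of scale $R'$, then the exit time of $s$ exceeds $32R'$.
\end{claim}
\begin{proof}
By (R1) and (\ref{eq:raise}), $\lambda(o)\le\kappa(o,s)<\hat\rho_s\le R/B$. So $I$ exists, and $\delta(o,s)\le2R/B$. We use induction on $R$.

If $I=o$, then $o$ is within distance $2\lambda(o)\le2R/B$ of its location. The two locations are at most $4R/B$ apart, so they lie in one cell.

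Now let $I$ be a group of scale $R'$. Suppose that $\lambda(o_s)\le32R'$. Then $o_s$ was available at scale $R'$. By induction, it shared a cell with the representative of $o$ at that scale. The group $I$ owns that cell, so it used $o_s$. This contradicts the availability of $o_s$ at scale $R$.

Hence, the exit time $\lambda(o_s)$ of $s$ exceeds $32R'$. By Claim~\ref{cl:near} and (R2), $3R'\le\kappa(o,s)<R/B$. Thus, $\delta(a_I,s)\le2R'+2R/B\le4R/B$, and the two locations again lie in one cell.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}, Part II, for $\Delta\ge5$]
Consider the move of a group $G$ of scale $R$, a removed ball $s$, and a target $o$. Let $f=(a_G,R)$ if $s$ is a member of $G$, and let $f=\hat s$ if $s$ is raised. The ball $f$ contains $s$. Its radius is at most $R$ and at most the exit time of $s$.

If $\kappa(o,s)\ge\rho_f$, then $f$ is a witness by (\ref{eq:contain}). So assume that $\kappa(o,s)<\rho_f$. By (R1), $o$ is matched and $\lambda(o)\le\kappa(o,s)<R$. If $o$ is not loose, then its partner stays in the set and is a witness. So assume that $o$ is loose. Let $I$ be its representative at scale $R$, located in the cell $Q$. There are three cases.

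\medskip
\noindent\textbf{Case 1: $G$ owns $Q$, and $I=o$.} The move raises the partner of $o$. By (\ref{eq:raise}), the raised ball is a witness.

\medskip
\noindent\textbf{Case 2: $G$ owns $Q$, and $I$ is a group of scale $R'$.} The move adds $f'=(a_I,2R')$. By Claim~\ref{cl:near}, $f'$ dominates $o$ and $\kappa(o,f')=2R'$. The exit time of $s$ exceeds $32R'$. For a member of $G$, this holds because $R\ge cR'$. For a raised ball, it holds by Claim~\ref{cl:closed}. By (R2), $\kappa(o,s)\ge3R'$, so $f'$ is a witness.

\medskip
\noindent\textbf{Case 3: $G$ does not own $Q$.} By Claim~\ref{cl:closed}, $s$ is not a raised ball, so it is a member of $G$. From $\kappa(o,s)<R$, we get $\delta(o,s)<\rho_s+R/32$. By Claim~\ref{cl:near}, $\delta(o,z_Q)\le65R/c\le R/32$. Hence,
$$\delta(z_Q,s)\le\rho_s+R/16 .$$
If $s$ were small, then $G$ would own $Q$. So $s$ is big and $\delta(z_Q,s)\le\frac32\rho_s$. It follows that $Q$ has a guard $u$ with $\kappa(z_Q,u)\le\kappa(z_Q,s)$. The guard belongs to another group, so it stays in the set.

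Both $o$ and $z_Q$ lie within distance $2\rho_s$ of $s$ and within distance $2\rho_u$ of $u$. In particular, $u$ dominates $o$. In this range, the third term in the definition of $\kappa$ is not positive, so $\kappa$ is $32$-Lipschitz. Therefore,
$$\kappa(o,u)\le\kappa(o,s)+64\cdot\frac{65R}c\le(1+\eta)\,\kappa(o,s),$$
where the last step uses $\kappa(o,s)\ge\rho_s\ge R/8$. So $u$ is a witness.

\medskip
Every pair $(s,o)$ has a witness, and Lemma~\ref{lem:exchange} follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ackermann and Bl\"omer(2009)]{ackermann2009}
M.~R. Ackermann and J.~Bl\"omer. Coresets and approximate clustering for Bregman divergences. In \emph{SODA}, 2009.

\bibitem[Ackermann et~al.(2010)]{ackermann2010}
M.~R. Ackermann, J.~Bl\"omer, and C.~Sohler. Clustering for metric and nonmetric distance measures. \emph{ACM Transactions on Algorithms}, 6(4), 2010.

\bibitem[Ackermann et~al.(2011)]{ackermann2011}
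M.~R. Ackermann, J.~Bl\"omer, and C.~Scholz. Hardness and non-approximability of Bregman clustering problems. ECCC report TR11-015, 2011.

\bibitem[Aggarwal et~al.(2009)]{aggarwal2009}
A.~Aggarwal, A.~Deshpande, and R.~Kannan. Adaptive sampling for $k$-means clustering. In \emph{APPROX}, 2009.

\bibitem[Arthur and Vassilvitskii(2007)]{arthur2007}
D.~Arthur and S.~Vassilvitskii. $k$-means++: The advantages of careful seeding. In \emph{SODA}, 2007.

\bibitem[Arya et~al.(2004)]{arya2004}
V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala, and V.~Pandit. Local search heuristics for $k$-median and facility location problems. \emph{SIAM Journal on Computing}, 33(3), 2004.

\bibitem[Birg\'e and Massart(1998)]{birge1998}
L.~Birg\'e and P.~Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli}, 4(3), 1998.

\bibitem[Chaudhuri and McGregor(2008)]{chaudhuri2008}
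K.~Chaudhuri and A.~McGregor. Finding metric structure in information theoretic clustering. In \emph{COLT}, 2008.

\bibitem[Chrobak et~al.(2006)]{chrobak2006}
M.~Chrobak, C.~Kenyon, and N.~Young. The reverse greedy algorithm for the metric $k$-median problem. \emph{Information Processing Letters}, 97(2), 2006.

\bibitem[Cicalese and Laber(2018)]{cicalese2018}
F.~Cicalese and E.~Laber. Information theoretical clustering is hard to approximate. arXiv:1812.07075, 2018.

\bibitem[Cicalese et~al.(2019)]{cicalese2019}
F.~Cicalese, E.~Laber, and L.~Murtinho. New results on information theoretic clustering. In \emph{ICML}, 2019.

\bibitem[Dhillon et~al.(2003)]{dhillon2003}
I.~S. Dhillon, S.~Mallela, and R.~Kumar. A divisive information-theoretic feature clustering algorithm for text classification. \emph{Journal of Machine Learning Research}, 3, 2003.

\bibitem[Jegelka et~al.(2009)]{jegelka2009}
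S.~Jegelka, S.~Sra, and A.~Banerjee. Approximation algorithms for tensor clustering. In \emph{ALT}, 2009.

\bibitem[Kanungo et~al.(2004)]{kanungo2004}
T.~Kanungo, D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko, R.~Silverman, and A.~Y. Wu. A local search approximation algorithm for $k$-means clustering. \emph{Computational Geometry}, 28(2--3), 2004.

\bibitem[Kaplan and Naori(2026)]{kaplan2026}
H.~Kaplan and D.~Naori. Tight bounds for $k$-median++ and improved bounds for $k$-means++. arXiv:2611.18544, 2026.

\bibitem[Lucic et~al.(2016)]{lucic2016}
M.~Lucic, O.~Bachem, and A.~Krause. Strong coresets for hard and soft Bregman clustering with applications to exponential family mixtures. In \emph{AISTATS}, 2016.

\bibitem[Makarychev et~al.(2020)]{mrs2020}
K.~Makarychev, A.~Reddy, and L.~Shan. Improved guarantees for $k$-means++ and $k$-means++ parallel. In \emph{NeurIPS}, 2020.

\bibitem[Mettu and Plaxton(2003)]{mettu2003}
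R.~R. Mettu and C.~G. Plaxton. The online median problem. \emph{SIAM Journal on Computing}, 32(3), 2003.

\bibitem[Wei(2016)]{wei2016}
D.~Wei. A constant-factor bi-criteria approximation guarantee for $k$-means++. In \emph{NeurIPS}, 2016.

\end{thebibliography}

\appendix

\section{Details for Preliminaries}\label{sec:details}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
The cases $u=0$ and $v=0$ follow from the definitions. So let $u,v>0$, and put $y=\sqrt{u/v}$. Then $\psi(u,v)/v=2y^2\ln y-y^2+1$ and $(\sqrt u-\sqrt v)^2/v=(y-1)^2$.

(a) This follows from $\ln y\ge1-1/y$.

(b) If $y\le1$, then $\ln y\le2(y-1)/(y+1)$. Hence,
$$2y^2\ln y-y^2+1\le(y-1)^2\,\frac{3y+1}{y+1}\le2(y-1)^2 .$$
If $y\ge1$, then $2\ln y\le y-1/y$. Hence,
$$2(2y-1)\ln y\le(y-1)(2y+1-1/y)\le(y-1)(3y-1).$$
This rearranges to $2y^2\ln y-y^2+1\le(2+2\ln y)(y-1)^2$, and we have $2\ln y\le\ln M$.

(c) If $u\le e^2M^2v$, we apply (b). Otherwise, $u>v$ and $u>e^2Mg$. We may assume that $g>0$, since the right hand side is infinite for $g=0$. Then
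$$\ln(u/v)\le\ln(u/g)+\ln M\le2\big(\ln(u/g)-1\big).$$
Consequently, $\psi(u,v)\le u\ln(u/v)\le2u(\ln(u/g)-1)\le2\psi^+(u,g)$.
\end{proof}

\end{document}
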